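\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HRLQ}{\textsf{HRLQ}}
\newcommand{\CL}{\textsf{CL}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HLQ}{\mathcal{H}_{LQ}}

\title{Envy-free lotteries over relaxed stable matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospital Residents problem with Lower Quotas (\HRLQ), a stable matching may leave a hospital below its minimum. Envy-freeness and relaxed stability are two substitutes for stability. The first respects all priorities but may waste seats. The second lets some residents be passed over. We ask whether a lottery can provide both.

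For every feasible instance with strict preferences, we compute in polynomial time a lottery whose outcomes are all feasible, relaxed stable, non-wasteful, and within a factor $\frac32$ of the largest feasible relaxed stable matching. If every resident is acceptable to every lower-quota hospital, the lottery is free of justified envy in expectation, for all utilities consistent with the lists. In that case a uniform choice among at most $n$ matchings suffices for $n$ residents, whereas deciding whether one matching can be both envy-free and relaxed stable is \NP-complete. For arbitrary lists, the envy of $r$ towards $r'$ is at most the probability that $r$ serves at a lower-quota hospital where $r'$ cannot serve, and this term cannot be dropped.

We also show that no strategy-proof mechanism with feasible relaxed stable outcomes guarantees envy-freeness in expectation within a factor below $\frac32$. A factor of $2$ is attainable when the lower-quota hospitals have complete lists.
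\end{abstract}

\section{Introduction}\label{sec:intro}

A hospital that few residents want may still need a minimum number of them. When the stable matchings of a market~\cite{GS62} miss such a minimum, some part of stability has to be given up. One can keep seats at popular hospitals empty, so that no resident is passed over for a weaker candidate. Alternatively, one can send some residents to the unpopular hospitals and let weaker candidates take the seats they wanted. Krishnaa, Limaye, Nasre and Nimbhorkar~\cite{KLNN} study the first approach as \emph{envy-freeness} and introduce \emph{relaxed stability} to capture the second.

Relaxed stability limits how many residents are passed over, but it does not say who they should be. This is a burden that one would like to share, by a lottery or by rotating it over the terms of a training programme. We ask whether it can be shared so that the envy cancels out. That is, \emph{is there a lottery over relaxed stable matchings that is envy-free in expectation?}

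An \HRLQ\ instance is a bipartite graph $G=(\RR\cup\HH,E)$ on a set $\RR$ of $n$ residents and a set $\HH$ of hospitals. Each vertex $v$ orders its neighbourhood $N(v)$ strictly, and $u>_v u'$ means that $v$ prefers $u$ to $u'$. Each hospital has integer quotas $0\le q^-(h)\le q^+(h)$ with $q^+(h)\ge1$, written $[q^-(h),q^+(h)]$. Let $\HLQ$ be the set of hospitals with $q^-(h)>0$, and let $L=\sum_h q^-(h)$. The instance is \emph{\CL-restricted}~\cite{HIM16} if every hospital of $\HLQ$ is adjacent to every resident.

A matching $M$ gives each resident $r$ a hospital $M(r)\in N(r)$ or the outcome $\bot$, which she ranks last, and gives each hospital $h$ a set $M(h)$ of at most $q^+(h)$ residents. It is \emph{feasible} if $|M(h)|\ge q^-(h)$ for all $h$. An instance is feasible if it has a feasible matching.

\begin{definition}
Let $M$ be a matching and let $(r,h)\in E$ with $h>_r M(r)$. If $r>_h r'$ for some $r'\in M(h)$, then $r$ \emph{envies} $r'$. If such an $r'$ exists or $|M(h)|<q^+(h)$, then $(r,h)$ is a \emph{blocking pair}. The matching is
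\begin{itemize}[nosep]
\item \emph{stable} if it has no blocking pair, and \emph{envy-free} if no resident envies another;
\item \emph{relaxed stable}~\cite{KLNN} if every resident in a blocking pair is matched and each hospital $h$ holds at most $q^-(h)$ such residents;
\item \emph{non-wasteful}~\cite{FITUY15} if no resident can move to a vacant seat that she prefers and leave the matching feasible.
\end{itemize}
\end{definition}

\begin{figure}[ht]
\centering
\begin{minipage}{0.36\textwidth}
\begin{align*}
\forall i\in[k],\ a_i&: h_a,h_b,h_0\\
\forall i\in[k],\ b_i&: h_b,h_a,h_0
\end{align*}
\end{minipage}
\begin{minipage}{0.6\textwidth}
\begin{align*}
[0,1]\ h_a&: b_1,\dots,b_k,a_1,\dots,a_k\\
[0,1]\ h_b&: a_1,\dots,a_k,b_1,\dots,b_k\\
[2k-1,2k-1]\ h_0&: \text{all residents, in any order}
\end{align*}
\end{minipage}
\caption{An instance in which every feasible relaxed stable matching has envy.}
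\label{fig:ex}
\end{figure}

\noindent\textbf{The two notions conflict:}
In Fig.~\ref{fig:ex}, exactly one resident stays outside $h_0$. Relaxed stability forces her to get her first choice, and then the whole of the other group envies her. For $k=1$ this is essentially the known example showing that envy-freeness and non-wastefulness are incompatible~\cite{EHYY14,FITUY15}. Now choose the outside resident uniformly at random. Then $a_i$ gets something at least as good as $h_b$ exactly as often as $b_j$ gets $h_b$, so she has no complaint against $b_j$.

\medskip\noindent\textbf{Envy in a lottery:}
A \emph{lottery} is a probability distribution over matchings. For distinct residents $r,r'$ and $h\in N(r)$, let
\[
S(r,r',h)=\{g\in N(r)\cap N(r') \mid g\ge_r h \text{ and } r>_g r'\}.
\]

\begin{definition}\label{def:ef}
Let $c\ge1$. A lottery is \emph{$c$-envy-free in expectation} if, for all $r\ne r'$ and $h\in N(r)$,
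\[
\Pr[M(r')\in S(r,r',h)]\ \le\ c\cdot\Pr[M(r)\ge_r h].
\]
When $c=1$ we call it \emph{envy-free in expectation}.
\end{definition}

For a lottery on a single matching, this is ordinary envy-freeness. In general, let $r$ value her own lottery, and let her also value the lottery of $r'$, counting only the hospitals that rank her above $r'$. The case $c=1$ says that the first value is at least the second, for every utility function that agrees with her list and gives $\bot$ the value $0$. It is thus the stochastic-dominance envy-freeness of Bogomolnaia and Moulin~\cite{BM01}, restricted to claims that the hospitals' lists justify. Section~\ref{sec:limits} shows that two other natural ways of defining envy in a lottery are incompatible with relaxed stability.

\medskip\noindent\textbf{Our contributions:}
We first show that it is hard to tell when a single matching is enough.

\begin{theorem}\label{thm:np}
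It is \NP-complete to decide whether an \HRLQ\ instance has a feasible matching that is both envy-free and relaxed stable. This holds even for \CL-restricted instances with one lower-quota hospital.
\end{theorem}

\noindent\textbf{Results on lotteries:}
Define the \emph{load} of an instance by
\[
\lambda=\max_{\emptyset\ne X\subseteq\HLQ}\ \frac{\sum_{h\in X}q^-(h)}{|N(X)|},
\]
with $\lambda=0$ if $\HLQ=\emptyset$. A feasible instance has $\lambda\le1$, and a \CL-restricted instance has $\lambda=L/n$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every feasible \HRLQ\ instance, a lottery with the following properties can be computed in polynomial time.
\begin{enumerate}[label=(\Roman*)]
\item\label{m1} Every outcome is feasible, relaxed stable and non-wasteful. It matches every resident who is matched in a stable matching, and its size is at least $\frac23$ of that of any feasible relaxed stable matching.
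\item\label{m2} For all $r\ne r'$ and $h\in N(r)$,
\[
\Pr[M(r')\in S(r,r',h)]\ \le\ \Pr\big[M(r)\ge_r h\ \text{ or }\ M(r)\in\HLQ\setminus N(r')\big].
\]
In particular, the lottery is envy-free in expectation if the instance is \CL-restricted.
\item\label{m3} Each resident belongs to a blocking pair with probability at most $\lambda$.
\end{enumerate}
\end{theorem}

By \ref{m1}, every outcome has all the guarantees proved for the relaxed stable algorithm of~\cite{KLNN}. By \ref{m2}, any remaining envy of $r$ towards $r'$ is bounded by service that $r'$ could not have performed. This exception cannot be dropped, and $\lambda$ in \ref{m3} cannot be lowered (Section~\ref{sec:limits}).

Under the \CL-restriction the lottery can be run as a schedule. A \emph{rota of length $T$} is a sequence of $T$ matchings, which we identify with the uniform distribution on its terms.

\begin{theorem}\label{thm:rota}
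Every feasible \CL-restricted instance has the following rotas, all of whose matchings satisfy Theorem~\ref{thm:main}\ref{m1}.
\begin{enumerate}[label=(\Roman*)]
\item\label{r1} A rota of some length $T\le n$ that is envy-free in expectation. For every even $n$, some instance needs length $n$.
\item\label{r2} For each prescribed $T$, a rota of length $T$ that satisfies the inequalities of Definition~\ref{def:ef} with $c=1$, up to an additive error of $1/T$.
\end{enumerate}
Both can be computed in time polynomial in $T$ and the size of the instance.
\end{theorem}

\noindent\textbf{Results on incentives:}
Fix the graph, the quotas and the hospitals' lists. A \emph{mechanism} receives from each resident $r$ an ordering of $N(r)$ and returns a lottery. It is \emph{strategy-proof} if, whatever the others report, reporting her true ordering maximizes $\Pr[M(r)\ge_r h]$ for every $r$ and every $h\in N(r)$.

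\begin{theorem}\label{thm:sp}
Consider mechanisms whose outcomes are always feasible and relaxed stable.
\begin{enumerate}[label=(\Roman*)]
\item\label{s1} There is a market with three residents, four hospitals and complete lists in which no such mechanism is strategy-proof and $c$-envy-free in expectation for any $c<\frac32$.
\item\label{s2} For feasible \CL-restricted instances, there is such a mechanism that is strategy-proof and $2$-envy-free in expectation. Its outcomes satisfy Theorem~\ref{thm:main}\ref{m1} and can be sampled in polynomial time.
\end{enumerate}
\end{theorem}

Part \ref{s1} implies that Theorem~\ref{thm:main} cannot be obtained by fixing a distribution over strategy-proof mechanisms, for instance by drawing an order of the residents at random. Table~\ref{tab:sum} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.25\textwidth}|p{0.33\textwidth}|p{0.31\textwidth}|}
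\hline
\textbf{Relaxed stable solution} & \textbf{Guarantee on envy} & \textbf{Limitation}\\ \hline
One matching & -- & \NP-complete to decide if envy can be avoided\\ \hline
Lottery, arbitrary lists & Envy-free in expectation up to an eligibility term & The term cannot be dropped\\ \hline
Rota, \CL & Envy-free in expectation, length at most $n$ & Length $n$ may be needed\\ \hline
Strategy-proof, \CL & Factor $2$ & No factor below $3/2$\\ \hline
\end{tabular}
\caption{Envy guarantees that can be combined with relaxed stability.}
\label{tab:sum}
\end{table}

\noindent\textbf{Related work:}
Yokoi~\cite{Yokoi20} characterizes the instances that have a feasible envy-free matching. Hamada et al.~\cite{HIM16} minimize the number of blocking pairs or blocking residents. Work on relaxed stability since~\cite{KLNN} has dealt with parameterized complexity~\cite{Limaye} and with extending the $\frac32$-approximation to ties and two-sided lower quotas~\cite{NNR,Csaji}. We know of no earlier work on lotteries over relaxed stable matchings.

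The closest deterministic results are due to Fragiadakis et al.~\cite{FITUY15} and Tomoeda~\cite{Tomoeda}. The former give two strategy-proof mechanisms, one envy-free and one non-wasteful. The non-wasteful one holds back residents according to a precedence list. Tomoeda refines this approach and obtains both properties when the hospitals agree on the bottom of their lists. We assume nothing about the order of the lists. For hereditary constraints, which do not include lower quotas, the conflict has been eased by allowing a bounded number of violations~\cite{Cho,Wakasugi}.

Random assignment with minimum quotas has been studied for one-sided preferences~\cite{Bojko,ST}. For markets with priorities and without lower quotas, Kesten and \"Unver~\cite{KU15} and Afacan~\cite{Afacan} propose stability notions for lotteries, which Aziz and Klaus~\cite{AK} compare. Pairing an exact guarantee in expectation with a relaxed guarantee in each outcome follows the best-of-both-worlds approach in fair division~\cite{FSV}. The exception in Theorem~\ref{thm:main}\ref{m2} is in the spirit of Echenique et al.~\cite{EMZ}, who excuse envy when the corresponding exchange would violate a participation constraint.

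\medskip\noindent\emph{Organization of the paper:}
Section~\ref{sec:hard} proves Theorem~\ref{thm:np} and gives the limiting examples. Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:rota}. Section~\ref{sec:sp} proves Theorem~\ref{thm:sp}, and Section~\ref{sec:disc} lists open questions.

\section{Combining the two notions: Hardness and limits}\label{sec:hard}

\subsection{\NP-completeness for a single matching}

Membership in \NP\ is clear. We reduce from \textsf{CLIQUE}. Let the input be a graph with $m$ edges and an integer $k\ge2$. We may assume that $m\ge\binom k2$ and that there are more than $k$ vertices.

\medskip\noindent\textbf{Reduction:}
We build a digraph $\Gamma$ whose nodes will be the residents. For each vertex $v$, take a directed cycle on $m+1$ new nodes and call one of them $r_v$. For each edge $uv$, take a new node with arcs to $r_u$ and $r_v$. Let $n$ be the number of nodes and let $K=k(m+1)+\binom k2$, so that $K<n$. Each resident $r$ has a hospital $h_r$ with quotas $[0,1]$. One further hospital $h_0$ has quotas $[n-K,n-K]$.

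\medskip\noindent\textbf{Preference lists:}
Resident $r$ lists $h_r$, then the hospitals $h_{r'}$ of her in-neighbours $r'$, and then $h_0$. Hospital $h_r$ lists the out-neighbours of $r$ and then $r$. Hospital $h_0$ lists everyone. Unspecified orders are arbitrary.

\begin{lemma}
The graph has a clique of size $k$ if and only if the instance has a feasible, envy-free and relaxed stable matching.
\end{lemma}
\begin{proof}
A set of nodes that no arc leaves consists of whole cycles, together with at most $m$ edge nodes whose two cycles are both present. If its size is $K$, it has exactly $k$ cycles and $\binom k2$ edge nodes. So such a set of size $K$ exists if and only if there is a $k$-clique.

Given such a set $F$, match each $r\in F$ to $h_r$ and everyone else to $h_0$. Residents of $F$ have their first choice, so the matching is feasible and relaxed stable. A resident who envies $r'\in F$ would be an out-neighbour of $r'$ outside $F$, and there is none.

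Conversely, let $M$ have the three properties, and let $F$ be the set of $K$ residents outside $h_0$. None of them is in a blocking pair, so $h_r$ is occupied for each $r\in F$. These $K$ hospitals can only be occupied by residents of $F$. Hence $M(r)=h_{\pi(r)}$ for a permutation $\pi$ of $F$, where either $\pi(r)=r$ or $\pi(r)\to r$ is an arc.

Suppose an arc $r'\to r$ leaves $F$. The occupant of $h_{r'}$ is not $r'$, since $r$ would envy her. So it is a second out-neighbour of $r'$. Moreover $\pi(r')\ne r'$, so $r'$ lies on a directed cycle of $\Gamma$. But a node on a directed cycle of $\Gamma$ has only one out-neighbour, a contradiction.
\end{proof}

Theorem~\ref{thm:np} follows.

\subsection{What a lottery cannot achieve}\label{sec:limits}

\noindent\textbf{The eligibility term:}
We use the first example of~\cite{KLNN}. Resident $r_1$ lists $h_1,h_2$, and $r_2$ lists only $h_1$. Hospital $h_1$ has quotas $[0,1]$ and prefers $r_1$, and $h_2$ has quotas $[1,1]$. The only feasible relaxed stable matching is $\{(r_1,h_2),(r_2,h_1)\}$, in which $r_1$ envies $r_2$. So Theorem~\ref{thm:main}\ref{m2} fails without the event $M(r)\in\HLQ\setminus N(r')$.

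\medskip\noindent\textbf{The load:}
Take any feasible instance and give each resident a new private first-choice hospital with quotas $[0,1]$. The load is unchanged, and now every resident at a lower-quota hospital is in a blocking pair. Let $X$ attain the maximum defining $\lambda$. By averaging over $N(X)$, every lottery over feasible matchings puts some resident in a blocking pair with probability at least $\lambda$.

\medskip\noindent\textbf{Other definitions of envy:}
For a hospital $h$ with one seat, Afacan's claimwise stability~\cite{Afacan,AK} demands $\Pr[M(r')=h]\le\Pr[M(r)>_r h]$ whenever $r>_h r'$. Here the preference on the right is strict. One might instead keep the weak preference but compare $r$ with all lower-ranked residents together. Parts (II) and (III) below rule out both options.

\begin{lemma}\label{lem:ex}
Consider a lottery over the feasible relaxed stable matchings of Fig.~\ref{fig:ex}.
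\begin{enumerate}[label=(\Roman*),nosep]
\item If it is envy-free in expectation, it is uniform on $n=2k$ distinct matchings.
\item If $k\ge2$, it violates claimwise stability at $h_a$ or $h_b$.
\item For some $r$ and some $h\in\{h_a,h_b\}$, the residents whom $h$ ranks below $r$ hold $h$ with probability at least $\frac12$, while $\Pr[M(r)\ge_r h]\le\frac1{2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p(r)$ be the probability that $r$ is the resident outside $h_0$.

(I) The inequality for $(a_i,b_j,h_b)$ reads $p(b_j)\le p(a_i)$. By symmetry $p(a_i)\le p(b_j)$, so $p$ is constant.

(II) The claim of $a_1$ against $a_2$ at $h_a$ forces $p(a_2)=0$. The claim of $a_2$ against $b_j$ at $h_b$ then forces $p(b_j)=0$ for all $j$. By symmetry $p(a_i)=0$ for all $i$, which is impossible.

(III) By symmetry assume $\sum_j p(b_j)\ge\frac12$. Take $h=h_b$, and let $r$ be an $a_i$ with the smallest $p(a_i)$.
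\end{proof}

\section{Combining the two notions: Algorithmic results}\label{sec:alg}

All our matchings set some residents aside, match the others stably, and use those set aside to fill the remaining lower-quota seats. We first show that a fractional version of this scheme can be rounded without loss. The main task is then to decide how much of each resident to set aside, and where to send that part. These choices determine the stable part, which in turn determines how much is needed.

\subsection{Draft matchings and their fractional version}

\begin{definition}
A \emph{draft matching} is a matching $M$ together with a partition of the residents into \emph{free} and \emph{drafted} residents, such that:
\begin{itemize}[nosep]
\item the restriction $M_F$ of $M$ to the free residents is stable in the instance obtained by deleting the drafted residents;
\item all drafted residents are matched, and each hospital $h$ receives exactly $\max\{0,q^-(h)-|M_F(h)|\}$ of them.
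\end{itemize}
\end{definition}

The two arguments about size in the next proof are adapted from~\cite{KLNN}.

\begin{lemma}\label{lem:draft}
A draft matching $M$ has all the properties in Theorem~\ref{thm:main}\ref{m1}, and only drafted residents belong to blocking pairs.
\end{lemma}
\begin{proof}
Feasibility is immediate. The stability of $M_F$ gives the following.
\begin{quote}
$(*)$ If a free resident $r$ prefers $h$ to $M(r)$, then $M(h)$ consists of $q^+(h)$ free residents, all of whom $h$ prefers to $r$.
\end{quote}
So no free resident is in a blocking pair. A drafted resident is at a hospital $h$ with $|M(h)|=q^-(h)$. Hence $M$ is relaxed stable and non-wasteful.

Let $M_s$ be a stable matching of $G$, and let $W$ be the set of free residents who prefer $M_s$ to $M$. Consider a hospital $h$ with $M_s(h)\cap W\ne\emptyset$. By $(*)$, each $r'\in M(h)\setminus M_s(h)$ is free and is ranked by $h$ above some member of $M_s(h)$. As $M_s$ is stable, $r'\in W$. Since $h$ is full in $M$,
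\[
|M(h)\cap W|\ \ge\ |M(h)\setminus M_s(h)|\ \ge\ |M_s(h)\setminus M(h)|\ \ge\ |M_s(h)\cap W|.
\]
Summing over these hospitals shows that $M$ matches all of $W$. A resident matched in $M_s$ and unmatched in $M$ would lie in $W$, so there is none.

Finally, let $M^*$ be feasible and relaxed stable. Split each hospital $h$ into $q^+(h)$ seats and call $q^-(h)$ of them \emph{lower} seats. Seat the residents of $M$ and of $M^*$ so that both fill all lower seats, and so that the residents in blocking pairs of $M^*$ occupy lower seats in $M^*$. To get $|M|\ge\frac23|M^*|$, it suffices to exclude $M$-augmenting paths with one or three edges in the symmetric difference.

A path with one edge contradicts $(*)$. Consider a path $r,s,r',s'$ in which $M$ leaves $r$ unmatched, seats $r'$ at $s$, and leaves $s'$ empty. Let $s$ belong to $h$ and $s'$ to $h'$. By $(*)$ for $r$, the hospital $h$ is full in $M$, the resident $r'$ is free, and $r'>_h r$. As $h'$ is not full, we have $h'\ne h$, and $(*)$ for $r'$ gives $h>_{r'}h'$. So $(r',h)$ blocks $M^*$, and $s'$ is a lower seat. But $M$ fills all lower seats, a contradiction.
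\end{proof}

For the rest of this section, regard $\bot$ as an extra hospital with quotas $[0,n+1]$ that lists all residents in some order. It is never full, and it is not counted in $\HH$ or $N(r)$. Let $E^+=E\cup(\RR\times\{\bot\})$. For a vector $x$ indexed by edges, $x(v)$ is its sum over the edges at $v$, and $x(r,A)=\sum_{h\in A}x_{rh}$. We say that $h$ is \emph{closed to $r$} in $x$ if
\[
\sum_{r'\ge_h r}x_{r'h}=q^+(h).
\]
When $x\ge0$ and $x(h)\le q^+(h)$, this means that $h$ is full and gives nothing to residents below $r$.

\begin{definition}
A \emph{fractional draft} is a pair of non-negative vectors, $x$ on $E^+$ and $z$ on $E$, such that:
\begin{enumerate}[label=(F\arabic*),nosep,leftmargin=3em]
\item\label{F1} $x(r)+z(r)=1$ for every resident $r$;
\item\label{F2} $x(h)\le q^+(h)$ and $z(h)=\max\{0,q^-(h)-x(h)\}$ for every hospital $h$;
\item\label{F3} if $x_{rg}>0$ and $h>_r g$, then $h$ is closed to $r$ in $x$.
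\end{enumerate}
\end{definition}

Condition \ref{F3} says that $x$ is a stable allocation in the sense of~\cite{BB02}. The rounding below is the standard decomposition of a fractional assignment~\cite{BCKM13}. That such a decomposition preserves this form of stability is known for markets without lower quotas~\cite{KU15,AK}.

\begin{lemma}\label{lem:round}
From a rational fractional draft $(x,z)$, one can compute in polynomial time a lottery over draft matchings in which $r$ is free and at $h$ with probability $x_{rh}$, and is drafted to $h$ with probability $z_{rh}$. If $Tx$ and $Tz$ are integral for a positive integer $T$, the lottery can be taken to be a rota of length $T$, in time polynomial also in $T$.
\end{lemma}
\begin{proof}
Put $y_h=x(h)+z(h)$. Let $Q$ be the polytope of non-negative pairs $(x',z')$ that vanish wherever $(x,z)$ does and satisfy
\[
x'(r)+z'(r)=1\quad\text{for all }r,\qquad \lfloor y_h\rfloor\le x'(h)+z'(h)\le\lceil y_h\rceil\quad\text{for all }h.
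\]
These are degree constraints in a bipartite multigraph, so their matrix is totally unimodular and $Q$ is integral. Thus $(x,z)\in Q$ can be written in polynomial time as a convex combination of integral points of $Q$~\cite{Sch86}.

If $v=T(x,z)$ is integral, consider $Q\cap(v-(T-1)Q)$. It contains $v/T$ and is defined by the same matrix with integer bounds, so it has an integral point. Subtracting this point from $v$ and repeating writes $v$ as a sum of $T$ integral points of $Q$.

It remains to check that an integral point of $Q$ is a draft matching. If $z(h)>0$, then $y_h=q^-(h)$, so $h$ receives exactly $q^-(h)$ residents in total. If $z(h)=0$, then $h$ receives only free residents, and between $q^-(h)$ and $q^+(h)$ of them. In both cases the number of drafted residents is right. Suppose a free resident $r$ is at $g$ and prefers $h$. Then $x_{rg}>0$, so $h$ is closed to $r$ in $x$ and $z(h)=0$. Hence $h$ receives $q^+(h)$ free residents, all ranked above $r$.
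\end{proof}

The free part of a fractional draft causes envy only when two residents are drafted unequally often.

\begin{lemma}\label{lem:free}
Let $(x,z)$ be a fractional draft, let $r\ne r'$ and $h\in N(r)$, and put $S=S(r,r',h)$ and $A=\{g\mid g\ge_r h\}$. Then
\[
x(r',S)\le x(r,A)+\max\{0,z(r)-z(r')\}.
\]
\end{lemma}
\begin{proof}
We may assume $x_{r'g}>0$ for some $g\in S$. Since $r>_g r'$, the hospital $g$ is not closed to $r$. By \ref{F3}, $x$ places $r$ only at hospitals that she likes at least as much as $g$. So $x(r,A)=1-z(r)$, while $x(r',S)\le1-z(r')$.
\end{proof}

\subsection{A polynomial time algorithm for arbitrary lists}

Each hospital $h\in\HH$ sets a \emph{rate} $\beta_h$ and drafts every neighbour with probability $\beta_h$. A resident whose rates add up to more than $\lambda$ serves only $\lambda$ in total, and at most $\beta_h$ at each $h$. We need rates at which the drafted mass is exactly what the free mass leaves unfilled.

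Lowering a rate releases mass, which displaces other mass, which may allow further rates to be lowered. We do not simulate this process step by step. Instead we maintain two growing sets: a set $C$ of pairs $(r,h)$ with $h$ closed to $r$, and a set $U$ of residents who serve at the full rates. A linear program moves from one change of these sets to the next. Cookson and Shah~\cite{CS25} use linear programs in a similar way to shortcut fractional proposals, in a model without lower quotas.

Let $w_{rh}$ be the number of residents $r'$ with $r\ge_h r'$. The program $\mathrm{LP}(C,U)$ has non-negative variables $x,z,\beta$ and maximizes
\[
\sum_{(r,h)\in E^+}w_{rh}x_{rh}+\sum_{(r,h)\in E}z_{rh}-(n+1)\sum_{h\in\HH}\beta_h
\]
subject to the following constraints.
\begin{enumerate}[label=(L\arabic*),nosep,leftmargin=3em]
\item\label{L1} $x(r)+z(r)\le1$ and $z(r)\le\lambda$ for all $r$.
\item\label{L2} $x(h)\le q^+(h)$ and $x(h)+z(h)\ge q^-(h)$ for all $h$.
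\item\label{L3} $z_{rh}\le\beta_h$ for all $(r,h)\in E$, with equality if $r\in U$.
\item\label{L4} $x(r)\le1-\lambda$ for all $r\notin U$.
\item\label{L5} $h$ is closed to $r$ in $x$ for all $(r,h)\in C$.
\item\label{L6} $x_{rg}=0$ whenever some $h>_r g$ has $(r,h)\notin C$.
\end{enumerate}

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{A feasible \HRLQ\ instance}
\KwOut{A lottery over draft matchings}
Compute $\lambda$, and let $C=\emptyset$ and $U=\emptyset$\;
\Repeat{neither $C$ nor $U$ changed in this iteration}{
Let $(x,z,\beta)$ be an optimal solution of $\mathrm{LP}(C,U)$\;
Add to $C$ every $(r,h)\in E$ such that $h$ is closed to $r$ in $x$\;
Add to $U$ every $r$ such that $z_{rh}=\beta_h$ for all $h\in N(r)$\;
}
Replace $z$ by the minimizer of $\sum (z'_{rh})^2$ subject to $0\le z'_{rh}\le\beta_h$ on every edge and $z'(v)=z(v)$ at every vertex\label{line:qp}\;
Return the lottery that Lemma~\ref{lem:round} gives for $(x,z)$\;
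\caption{The lottery of Theorem~\ref{thm:main}}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:loop}
The loop of Algorithm~\ref{alg:main} ends in polynomial time. When it ends, $(x,z)$ is a fractional draft, and $z(r)=\lambda$ for every $r\notin U$.
\end{lemma}
\begin{proof}
By the max-flow min-cut theorem, $\lambda$ is the least number for which some $z\ge0$ has $z(h)=q^-(h)$ for all $h$ and $z(r)\le\lambda$ for all $r$. So $\lambda$ can be found by linear programming. Such a $z$, with $x=0$ and all $\beta_h=1$, is feasible for $\mathrm{LP}(\emptyset,\emptyset)$.

When $C$ and $U$ grow, \ref{L4} and \ref{L6} become weaker, and the current solution already satisfies the new equalities in \ref{L3} and \ref{L5}. So every program is feasible, and its objective is bounded above. There are at most $|E|+n+1$ iterations. The coefficients of each program do not depend on earlier solutions, so the total time is polynomial.

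Consider the last solution. There $C$ is exactly the set of closed pairs, and each $r\notin U$ has $z_{rh}<\beta_h$ for some $h\in N(r)$. We derive three facts from optimality. Throughout, $\varepsilon>0$ is sufficiently small.

\smallskip\noindent\emph{(a) If $\beta_h>0$, then $x(h)+z(h)=q^-(h)$.}
Otherwise lower $\beta_h$ by $\varepsilon$, and replace each $z_{rh}$ by the minimum of itself and the new rate. Then $z(h)$ falls by at most $n\varepsilon$. All constraints still hold, and the objective rises by at least $\varepsilon$.

\smallskip\noindent\emph{(b) If $r\notin U$, then $z(r)=\lambda$.}
Otherwise \ref{L4} shows that both parts of \ref{L1} are slack for $r$. Raising some $z_{rh}<\beta_h$ by $\varepsilon$ improves the objective.

\smallskip\noindent\emph{(c) Every $r$ has $x(r)+z(r)=1$.}
Suppose $x(r)+z(r)<1$. If $r\notin U$, then (b) shows that \ref{L4} is also slack. Let $h$ be the best hospital of $r$ that is not closed to her, possibly $\bot$. Then \ref{L6} does not restrict $x_{rh}$.

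If $h$ is not full, no pair of $C$ involves $h$, and we raise $x_{rh}$ by $\varepsilon$. If $h$ is full, some $r'<_h r$ has $x_{r'h}>0$, and we move $\varepsilon$ from $x_{r'h}$ to $x_{rh}$. This preserves \ref{L5}, because $(r'',h)\in C$ implies $r>_h r'\ge_h r''$. In both cases the other constraints still hold and the objective rises, a contradiction.

\smallskip
Now \ref{F1} is (c), and \ref{F3} follows from \ref{L5} and \ref{L6}. For \ref{F2}, use (a) when $\beta_h>0$. When $\beta_h=0$, we have $z(h)=0$ by \ref{L3}, and so $x(h)\ge q^-(h)$ by \ref{L2}.
\end{proof}

Line~\ref{line:qp} is a convex quadratic program with rational data, so it can be solved exactly in polynomial time~\cite{KTK}. It keeps the sum at every vertex, and hence preserves the conclusions of Lemma~\ref{lem:loop}. It also preserves \ref{L3}, since for $r\in U$ the fixed sum $z(r)=\sum_{h\in N(r)}\beta_h$ forces equality on every edge at $r$.

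\begin{lemma}\label{lem:bal}
After line~\ref{line:qp}, for all $r\ne r'$ and all disjoint sets $S,B\subseteq N(r)\cap N(r')$,
\[
z(r',S)+z(r,B)\le\min\{z(r),z(r')\}.
\]
\end{lemma}
\begin{proof}
Say that $r'$ \emph{covers} $r$ if $z_{r'g}\ge z_{rg}$ for all $g\in N(r)\cap N(r')$. If $r'$ covers $r$, the left side is at most $z(r')$. If $r$ covers $r'$, it is at most $z(r)$.

\emph{Case 1: $z(r)\ne z(r')$.} By symmetry let $z(r')<z(r)\le\lambda$. Then $r'\in U$ by Lemma~\ref{lem:loop}, so $r'$ covers $r$ by \ref{L3}.

\emph{Case 2: $z(r)=z(r')$.} It suffices that one of the two covers the other. If neither does, there are common neighbours $g,g'$ with $z_{rg}>z_{r'g}$ and $z_{rg'}<z_{r'g'}$. Move a small $\varepsilon$ from $z_{rg}$ to $z_{r'g}$, and from $z_{r'g'}$ to $z_{rg'}$. This keeps all vertex sums and all bounds, and it lowers the sum of squares, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
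Part \ref{m1} follows from Lemmas~\ref{lem:draft}, \ref{lem:round} and~\ref{lem:loop}. Part \ref{m3} holds because $r$ is drafted with probability $z(r)\le\lambda$.

For \ref{m2}, take $S$ and $A$ as in Lemma~\ref{lem:free}, and let $B=(N(r)\cap N(r'))\setminus A$. Since $S\subseteq A$, the sets $S$ and $B$ are disjoint. Adding the inequalities of Lemmas~\ref{lem:free} and~\ref{lem:bal} gives
\begin{align*}
x(r',S)+z(r',S)&\le x(r,A)+z(r)-z(r,B)\\
&=x(r,A)+z(r,A)+z\big(r,\,N(r)\setminus(A\cup N(r'))\big).
\end{align*}
The left side is $\Pr[M(r')\in S]$. The first two terms on the right add up to $\Pr[M(r)\ge_r h]$. The last term is the probability that $r$ is drafted to a hospital outside $A\cup N(r')$. Residents are drafted only to hospitals of $\HLQ$, so \ref{m2} follows.
\end{proof}

\subsection{Short rotas for \CL-restricted instances}

\begin{proof}[Proof of Theorem~\ref{thm:rota}]
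Let $(x,z)$ be the fractional draft of Algorithm~\ref{alg:main}. Lemma~\ref{lem:bal} with $S=\HLQ$ and $B=\emptyset$ gives $z(r')\le z(r)$ for all $r\ne r'$. So all $x(r)$ have a common value $t_0$. We first round $x$ to multiples of $1/T$, and then rebuild $z$.

Let $Y=\{h\mid z(h)>0\}$ and $q^-(Y)=\sum_{h\in Y}q^-(h)$. Call a non-negative vector $x'$ on $E^+$ \emph{admissible} if it vanishes wherever $x$ does and satisfies:
\begin{itemize}[nosep]
\item $x'(h)\le q^-(h)$ for $h\in Y$, and $q^-(h)\le x'(h)\le q^+(h)$ for $h\notin Y$;
\item $x'(h)=q^+(h)$ whenever $x(h)=q^+(h)$;
\item $\sum_{h\notin Y}x'(h)=n-q^-(Y)$, where the sum includes $\bot$.
\end{itemize}
The vector $x$ is admissible. Every admissible $x'$ satisfies \ref{F3}, because the support does not grow and closed pairs stay closed. The last condition also gives
\begin{equation}\label{eq:def}
\sum_{h\in Y}\big(q^-(h)-x'(h)\big)=\sum_{r\in\RR}\big(1-x'(r)\big).
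\end{equation}

Admissible vectors are the circulations of a network whose bounds are integers or infinite. A root sends $x'(r)$ to each resident, who passes it on to the hospitals. The hospitals in $Y$ return their flow to the root. The others return theirs through one extra node, whose outgoing arc carries exactly $n-q^-(Y)$.

\smallskip\noindent\emph{Choice of $x'$ for \ref{r1}.}
Require $x'(r)=t$ for all $r$, and find the largest feasible $t$ by linear programming. The value $t_0$ is feasible, and \eqref{eq:def} gives $t\le1$. By Hoffman's theorem~\cite{Sch03}, a circulation exists if and only if, for every node set, the lower bounds on entering arcs sum to at most the upper bounds on leaving arcs. Only $n$ arcs have bounds equal to $t$. So each non-trivial condition has the form $at\le b$ with integers $a,b$ and $|a|\le n$. The largest feasible $t$ therefore has a denominator $T\le n$. After scaling by $T$ all bounds are integers, so we can find an admissible $x'$ with all $x'(r)=t$ and $Tx'$ integral.

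\smallskip\noindent\emph{Choice of $x'$ for \ref{r2}.}
Require $\lfloor Tt_0\rfloor\le Tx'(r)\le\lceil Tt_0\rceil$ for all $r$. Since $x$ is a solution, there is an admissible solution with $Tx'$ integral.

\smallskip\noindent\emph{Choice of $z'$.}
Take $T(1-x'(r))$ copies of each resident $r$, and give each $h\in Y$ the capacity $T(q^-(h)-x'(h))$. The lists are inherited, with the copies of one resident ordered arbitrarily. The lists are complete by the \CL-restriction, and by \eqref{eq:def} there are as many copies as seats. So a stable matching of this market matches every copy and fills every seat. Let $Tz'_{rh}$ be the number of copies of $r$ that it assigns to $h$. Then $(x',z')$ is a fractional draft, and Lemma~\ref{lem:round} turns it into a rota of $T$ draft matchings.

Take $S$ and $A$ as in Lemma~\ref{lem:free}. If a copy of $r'$ is at some $g\in S$, then by stability every copy of $r$ is at a hospital of $A$. Hence
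\[
z'(r',S)\le z'(r,A)+\max\{0,z'(r')-z'(r)\}.
\]
Adding the inequality of Lemma~\ref{lem:free} for $(x',z')$ gives
\[
\Pr[M(r')\in S]\le\Pr[M(r)\ge_r h]+|z'(r)-z'(r')|.
\]
The last term is $0$ in case \ref{r1} and at most $1/T$ in case \ref{r2}. The lower bound on the length is Lemma~\ref{lem:ex}(I).
\end{proof}

In the rota of part \ref{r1}, all residents are drafted equally often, in at most an $L/n$ fraction of the terms. Moreover, in no term does a drafted resident envy another drafted resident.

\section{Strategy-proofness}\label{sec:sp}

\subsection{A lower bound of $\frac32$}

Fig.~\ref{fig:sp} shows the market and a profile $P$ of reports. In a feasible relaxed stable matching of this market, one resident is at $h_0$ and the other two are in no blocking pair.

\begin{figure}[ht]
\centering
\begin{minipage}{0.4\textwidth}
\begin{align*}
r_1&: h_1,h_0,h_2,h_3\\
r_2&: h_2,h_0,h_3,h_1\\
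r_3&: h_3,h_0,h_2,h_1
\end{align*}
\end{minipage}
\begin{minipage}{0.4\textwidth}
\begin{align*}
[1,1]\ h_0&: r_1,r_2,r_3\\
[0,1]\ h_1&: r_2,r_3,r_1\\
[0,1]\ h_2&: r_1,r_3,r_2\\
[0,1]\ h_3&: r_1,r_2,r_3
\end{align*}
\end{minipage}
\caption{The market and the profile $P$ for Theorem~\ref{thm:sp}\ref{s1}.}
\label{fig:sp}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:sp}\ref{s1}]
Fix a strategy-proof mechanism with feasible relaxed stable outcomes. Since someone is always at $h_0$, there is an $i$ with $\Pr_P[M(r_i)=h_i]\le\frac23$. Let $j<k$ be the other two indices. Define two further profiles by changing only the list of $r_i$:
\[
P':\ h_i,h_j,h_k,h_0,\qquad\qquad P'':\ h_j,h_k,h_0,h_i.
\]

\noindent\emph{Claim 1. Under $P'$, the resident $r_i$ is never at $h_j$ or $h_k$.}

Suppose she is. Then $h_i$ is occupied by some $r_u$ with $u\ne i$, or else $(r_i,h_i)$ blocks. For the same reason $h_u$ is occupied, and its occupant must be $r_i$. If $u=k$, then $r_i$ blocks with the vacant hospital $h_j$. If $u=j$, then $r_k$ is at $h_0$ and $(r_j,h_0)$ blocks. Both contradict relaxed stability.

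\smallskip\noindent\emph{Claim 2. Under $P''$, we always have $M(r_k)\in S(r_i,r_k,h_k)$.}

Suppose $r_k$ is at $h_0$. Then $r_j$ is at $h_j$, or else $(r_j,h_0)$ blocks. But then $(r_i,h_j)$ blocks, a contradiction. If $r_k$ is at $h_k$, the claim holds, since $h_k$ ranks $r_k$ last.

In the remaining case $h_k$ is occupied by $r_i$ or $r_j$, or else $(r_k,h_k)$ blocks. This occupant ranks $h_j$ first, so $h_j$ is occupied too, necessarily by $r_k$. Then $h_i$ is vacant, so $r_k$ prefers $h_j$ to $h_i$. As $r_k$ ranks $h_1$ last, we have $j\ne1$, and thus $i=1$. So $h_j$ ranks $r_i$ first, and $h_j\in S(r_i,r_k,h_k)$. This proves the claim.

\smallskip
Apply strategy-proofness with the true list of $r_i$ as in $P$. This gives $\Pr_{P'}[M(r_i)=h_i]\le\frac23$, so by Claim~1, $\Pr_{P'}[M(r_i)\in\{h_i,h_j,h_k\}]\le\frac23$. Apply it again with her true list as in $P'$. This gives $\Pr_{P''}[M(r_i)\in\{h_j,h_k\}]\le\frac23$. By Claim~2, $c$-envy-freeness at $P''$ for the triple $(r_i,r_k,h_k)$ requires $1\le\frac23c$.
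\end{proof}

\subsection{A $2$-envy-free mechanism for \CL-restricted instances}

The mechanism draws an order $\sigma$ of the residents uniformly at random and drafts an initial segment of it. For fixed $\sigma$, it is a precedence-list mechanism of the kind studied in~\cite{FITUY15,Tomoeda}, and we claim no novelty for that construction. Our contribution is the bound on envy. We use the classical fact that, without lower quotas, no resident can gain from the resident-proposing Gale--Shapley algorithm by reordering or shortening her list~\cite{DF81,Roth82}.

\medskip\noindent\textbf{The auxiliary market $G_\sigma$:}
Split each hospital $h$ into $h^1$ of capacity $q^-(h)$ and $h^2$ of capacity $q^+(h)-q^-(h)$. Add $q^-(h)$ \emph{dummy} residents for each $h$, and a \emph{pool} $o$ of capacity $L$. Omit anything of capacity zero. The lists are as follows.
\begin{itemize}[nosep]
\item A real resident lists $o$ and then her reported list, with each $h$ replaced by $h^1,h^2$.
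\item A dummy of $h$ lists $h^1$ and then $o$.
\item Both $h^1$ and $h^2$ use the list of $h$, and $h^1$ appends the dummies of $h$.
\item The pool lists all dummies in a fixed order, and then the real residents in the order $\sigma$.
\end{itemize}

\medskip\noindent\textbf{The mechanism:}
Run the resident-proposing algorithm on $G_\sigma$ and call the result $\hat M_\sigma$. The real residents in the pool are drafted. The others are free and keep their assignments. Let $d_h$ be the number of dummies at $h^1$. Assign the drafted residents by a second run of the resident-proposing algorithm, with capacities $d_h$. Call the resulting matching $M_\sigma$.

\begin{lemma}\label{lem:sp}
For every $\sigma$, the matching $M_\sigma$ is a draft matching in which no drafted resident envies another drafted resident. No resident can improve her outcome in $M_\sigma$ by misreporting.
\end{lemma}
\begin{proof}
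We use the stability of $\hat M_\sigma$. If a free resident prefers $h$ to her assignment, then both copies of $h$ are full of better, hence real, residents. So the free residents are matched stably.

Each $h^1$ is full, since its $q^-(h)$ dummies rank it first. If it holds a dummy, then no real resident is at $h^2$. Hence $d_h$ is exactly the shortfall of $h$ from its lower quota. The pool is full since $n\ge L$, and it holds every dummy who is not at her first choice. So exactly $\sum_h d_h$ residents are drafted. By the \CL-restriction the second run matches all of them, and by stability it creates no envy among them.

Fix the reports of everyone except $r$. Suppose $r$ is drafted under some report. Then she proposes only to $o$ in the first run, so that run is the same under all her reports. Her report affects only the second run, which she cannot manipulate. If instead $r$ is free under all reports, her outcome is decided by the first run, which she cannot manipulate either.
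\end{proof}

\begin{lemma}\label{lem:two}
For uniformly random $\sigma$, the lottery $M_\sigma$ is $2$-envy-free in expectation.
\end{lemma}
\begin{proof}
Fix $r\ne r'$ and $h\in N(r)$, and let $S=S(r,r',h)$. Call $\sigma$ \emph{bad} if $M_\sigma(r')\in S$ and $M_\sigma(r)<_r h$. Let $\sigma'$ be $\sigma$ with $r$ and $r'$ exchanged. We show that $M_{\sigma'}(r)\ge_r h$ whenever $\sigma$ is bad. As $\sigma\mapsto\sigma'$ is a bijection, this gives
\[
\Pr[M_\sigma(r')\in S]\le\Pr[M_\sigma(r)\ge_r h]+\Pr[\sigma\text{ is bad}]\le2\Pr[M_\sigma(r)\ge_r h].
\]

Let $\sigma$ be bad. Then $r$ envies $r'$ in $M_\sigma$. By Lemmas~\ref{lem:draft} and~\ref{lem:sp}, $r$ is drafted and $r'$ is free. In particular, $r$ precedes $r'$ in $\sigma$. Let $s=\hat M_\sigma(r')$, which is a copy of a hospital in $S$.

First, $r$ is not in the pool in $\hat M_{\sigma'}$. Otherwise $r'$, who precedes her in $\sigma'$, is in the pool too, so both propose only to $o$. Exchanging their names then turns the run on $G_{\sigma'}$ into a valid run on $G_\sigma$ that leaves $r'$ in the pool, a contradiction.

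Next, let $r$ submit the list $o,s$ in $G_{\sigma'}$, and consider $\hat M_\sigma$ with the places of $r$ and $r'$ exchanged. We check that it is stable in this market.
\begin{itemize}[nosep]
\item The resident $r'$ has her first choice.
\item The occupants of $o$ hold the same positions in its list as before, and $r$ holds the position that $r'$ held. So nobody blocks with $o$.
\item The hospital $s$ has replaced $r'$ by a resident it prefers, and all other hospitals are unchanged.
\end{itemize}
The resident-proposing algorithm is optimal for residents among stable matchings, so with this list $r$ receives $o$ or $s$. With her actual list she therefore receives something at least as good as $s$. It is not $o$, so $M_{\sigma'}(r)\ge_r M_\sigma(r')\ge_r h$.
\end{proof}

Lemmas~\ref{lem:draft}, \ref{lem:sp} and~\ref{lem:two} together prove Theorem~\ref{thm:sp}\ref{s2}.

\section{Discussion}\label{sec:disc}

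For a single matching, one may have to choose between envy-freeness and relaxed stability. Under the \CL-restriction, a rota of at most $n$ relaxed stable matchings is envy-free in expectation and keeps the size guarantees of~\cite{KLNN} in every term. For arbitrary lists, a lottery achieves the same up to the eligibility term.

Several questions remain. The best factor for strategy-proof mechanisms under the \CL-restriction lies between $\frac32$ and $2$, and we have not determined it. Theorem~\ref{thm:main}\ref{m2} says little about two residents who share few lower-quota hospitals, and we do not know the complexity of deciding whether the eligibility term can be avoided in a given instance. Finally, our proofs use strict lists, and it would be interesting to extend them to the models with ties in~\cite{NNR,Csaji}.

\begin{thebibliography}{99}\small

\bibitem{Afacan} M.~O. Afacan. The object allocation problem with random priorities. \emph{Games and Economic Behavior} 110, 2018.

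\bibitem{AK} H.~Aziz and B.~Klaus. Random matching under priorities: stability and no envy concepts. arXiv:1707.01231.

\bibitem{BB02} M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research} 27, 2002.

\bibitem{BM01} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 2001.

\bibitem{Bojko} M.~Bojko. The probabilistic serial and random priority mechanisms with minimum quotas. arXiv:2012.11028.

\bibitem{BCKM13} E.~Budish, Y.-K. Che, F.~Kojima and P.~Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review} 103, 2013.

\bibitem{Cho} S.-H. Cho, K.~Kimura, K.~Liu, K.-g. Liu, Z.~Liu, Z.~Sun, K.~Yahiro and M.~Yokoo. Fairness and efficiency trade-off in two-sided matching. arXiv:2402.01084.

\bibitem{CS25} B.~Cookson and N.~Shah. Fairly stable two-sided matching with indifferences. In \emph{Proc.\ ACM EC}, 2025.

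\bibitem{Csaji} G.~Cs\'aji. A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems. arXiv:2304.02558.

\bibitem{DF81} L.~E. Dubins and D.~A. Freedman. Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly} 88, 1981.

\bibitem{EMZ} F.~Echenique, A.~Miralles and J.~Zhang. Fairness and efficiency for probabilistic allocations with participation constraints. arXiv:1908.04336.

\bibitem{EHYY14} L.~Ehlers, I.~E. Hafalir, M.~B. Yenmez and M.~A. Yildirim. School choice with controlled choice constraints: hard bounds versus soft bounds. \emph{Journal of Economic Theory} 153, 2014.

\bibitem{FITUY15} D.~Fragiadakis, A.~Iwasaki, P.~Troyan, S.~Ueda and M.~Yokoo. Strategyproof matching with minimum quotas. \emph{ACM Transactions on Economics and Computation} 4, 2015.

\bibitem{FSV} R.~Freeman, N.~Shah and R.~Vaish. Best of both worlds: ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122.

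\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

\bibitem{HIM16} K.~Hamada, K.~Iwama and S.~Miyazaki. The hospitals/residents problem with lower quotas. \emph{Algorithmica} 74, 2016.

\bibitem{KU15} O.~Kesten and M.~U. \"Unver. A theory of school-choice lotteries. \emph{Theoretical Economics} 10, 2015.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Mathematics Doklady} 20, 1979.

\bibitem{KLNN} P.~Krishnaa, G.~Limaye, M.~Nasre and P.~Nimbhorkar. Envy-freeness and relaxed stability under lower quotas. arXiv:1910.07159.

\bibitem{Limaye} G.~Limaye. Envy-freeness and relaxed stability for lower-quotas: a parameterized perspective. arXiv:2106.09917.

\bibitem{NNR} M.~Nasre, P.~Nimbhorkar and K.~Ranjan. Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325.

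\bibitem{Roth82} A.~E. Roth. The economics of matching: stability and incentives. \emph{Mathematics of Operations Research} 7, 1982.

\bibitem{ST} W.~Sandholtz and A.~Tai. Random matching with minimums. arXiv:2605.26367.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tomoeda} K.~Tomoeda. Finding a stable matching under type-specific minimum quotas. \emph{Journal of Economic Theory} 176, 2018.

\bibitem{Wakasugi} T.~Wakasugi, Z.~Sun, K.~Kimura and M.~Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134.

\bibitem{Yokoi20} Y.~Yokoi. Envy-free matchings with lower quotas. \emph{Algorithmica} 82, 2020.

\end{thebibliography}
\end{document}
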